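\documentclass[12pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem,titlesec,indentfirst}
\titleformat{\section}{\large\bfseries}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalsize\bfseries}{\thesubsection.}{0.5em}{}
\titleformat{\subsubsection}{\normalsize\itshape}{\thesubsubsection.}{0.5em}{}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tH}{\widetilde{\mathcal{H}}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Wa}{\mathcal{W}_2}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}:}
\newcommand{\pf}{\smallskip\textbf{Proof.} }

\begin{document}
\title{Sharp conditions for the well-posedness of\\ McKean--Vlasov generalized multivalued BSDEs}
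\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small We consider McKean--Vlasov backward stochastic variational inequalities whose generator has Lipschitz constant $r_N$ on the ball of radius $N$. For data slightly better than square integrable, we prove that three properties are equivalent: existence for all data, uniqueness for all data, and divergence of $\sum_N 1/(Nr_N^2)$. When the series converges, existence already fails for a scalar equation whose generator is a bounded function plus a linear term in $\E[Y_t]$. For data that are only square integrable the threshold moves: well-posedness in all dimensions holds if and only if $r_N^2=O(\log N)$.
\end{abstract}

\section{Introduction}

A backward stochastic differential equation (BSDE) with square integrable data and a Lipschitz generator has exactly one solution, by the theorem of Pardoux and Peng~\cite{PP}. In dimension one, Lepeltier and San Mart\'in~\cite{LS} showed that continuity and linear growth are enough for existence.

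Adding a subdifferential operator to the equation gives a backward stochastic variational inequality (BSVI). These were solved by Pardoux and R\u{a}\c{s}canu~\cite{PR}. Maticiuc and R\u{a}\c{s}canu~\cite{MR} allowed a second subdifferential, which acts along an increasing process.

Mean-field BSDEs go back to Buckdahn, Djehiche, Li and Peng~\cite{BDLP} and to Buckdahn, Li and Peng~\cite{BLP}, who noticed that the comparison theorem can fail for them. Li, Liang and Zhang~\cite{LLZ} obtained scalar existence for continuous generators under a monotonicity assumption on the law.

Suppose now that the generator is only locally Lipschitz, with constant $r_N$ on the ball of radius $N$. Bahlali~\cite{B1,B2} proved well-posedness of BSDEs when $r_N^2=O(\log N)$. Later work admits local monotonicity and superlinear growth~\cite{BEHP,BEH}, or dependence on the law~\cite{BM}, and keeps a logarithmic bound on the local constants. Our starting point is the paper of Liu and Chen~\cite{LC} on McKean--Vlasov BSVIs. Their Theorem~9 asserts well-posedness without any restriction on $r_N$, whereas its proof uses fourth moments and assumes $r_N^2\le c\log N$ for a specific constant $c$. This raises the question of which growth of $r_N$ is really admissible.

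We answer it for generators of at most linear growth. If the data are slightly better than square integrable, the exact condition, both for existence and for uniqueness, is
\[
\sum_{N\ge1}\frac{1}{N r_N^2}=\infty
\]
(Theorem~2). Thus $r_N^2\asymp\log N\log\log N$ is admissible and $r_N^2\asymp\log N(\log\log N)^2$ is not. The main difficulty is non-existence. Whenever the series converges, we construct a scalar BSDE with a bounded generator that loses all its solutions when a term $\beta_t\E[Y_t]$, $|\beta_t|\le1$, is added (Theorem~3). So the theorem of Lepeltier and San Mart\'in does not survive even a linear mean-field interaction, and Theorem~9 of \cite{LC} is false as stated. If the data are only square integrable, as in \cite{LC}, the exact condition for well-posedness is the logarithmic one, with an arbitrary constant (Theorem~4). As in \cite{B2,LC}, generators may be random, and our counterexamples use this.

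Several ideas are borrowed. The penalization comes from \cite{PR,MR}, and the splitting according to the size of the solutions from \cite{B2}. Iterating an estimate over time steps that depend on the scale is the classical route to T\"acklind's uniqueness classes for the heat equation~\cite{Ta}. Our non-existence example exploits the lack of compactness that also underlies the failure of Peano's theorem in Banach spaces~\cite{Go} and of pure equilibria in large games~\cite{KRS}. The rotating solution of Section~3.3 adapts an example of \'Emery, used for BSDEs in \cite{JZ}. For forward McKean--Vlasov equations, non-uniqueness with locally Lipschitz coefficients was found by Scheutzow~\cite{Sch}.

In Section 2 we state the results and prove that the conditions are sufficient. In Section 3 we construct the examples showing that they are necessary.

\section{BSVIs with slowly growing Lipschitz constants}

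Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\F_t)$, and write $\E_t=\E[\,\cdot\,|\F_t]$. Let $A$ be continuous, adapted and nondecreasing, with $A_0=0$. We write $\Wa$ for the quadratic Wasserstein distance on $\mathcal P_2(\R^k\times\R^{k\times d})$, and $\|\Pi\|=\Wa(\Pi,\delta_0)$. The equation is
\begin{equation}\label{bsvi}
\begin{cases}
\dd Y_t+F(t,Y_t,Z_t,\Law(Y_t,Z_t))\dd t+G(t,Y_t)\dd A_t\in\partial\varphi(Y_t)\dd t+\partial\psi(Y_t)\dd A_t+Z_t\dd W_t,\\
\,Y_T=\xi,
\end{cases}
\end{equation}
where $\xi$ is $\F_T$-measurable, and $\xi$, $F$, $G$ take values in $\R^k$.

\subsection{Assumptions and results}

Put $w_t=e^{\mu A_t}$, with $\mu$ as in Assumption III below. Let $\mathcal S$, $\HH$, $\tH$ be the spaces of progressively measurable processes, continuous in the case of $\mathcal S$, with squared norms
\[
\E\sup_{t\le T}w_t|f_t|^2,\qquad \E\int_0^Tw_t|f_t|^2\dd t,\qquad \E\int_0^Tw_t|f_t|^2\dd A_t .
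\]
A \emph{rate} is a nondecreasing sequence $(r_N)_{N\ge1}$ with $r_1\ge1$. Given a rate, we consider data $(\xi,F,G,A,\varphi,\psi)$ subject to the following assumptions.

\begin{itemize}
\item Assumption I\\
$F(\cdot,y,z,\Pi)$ is progressively measurable, and
\begin{enumerate}[label=(\roman*)]
\item if $|y|,|y'|,|z|,|z'|,\|\Pi\|,\|\Pi'\|\le N$, then
\[|F(t,y,z,\Pi)-F(t,y',z',\Pi')|\le r_N\big(|y-y'|+|z-z'|+\Wa(\Pi,\Pi')\big);\]
\item $|F(t,y,z,\Pi)|\le\eta_t+L(|y|^\alpha+|z|^\alpha+\|\Pi\|)$, where $L\ge0$, $\alpha\in[0,1]$, and $\eta\geq 0$ is progressively measurable.
\end{enumerate}

\item Assumption II\\
$G(\cdot,y)$ is progressively measurable and $G(t,\cdot)$ is $K$-Lipschitz. We set $\nu_t=|G(t,0)|$.

\item Assumption III\\
For some $\mu>2K+1$ we have $\E[\Xi+w_T(\varphi(\xi)+\psi(\xi))]<\infty$, where
\[\Xi=w_T(1+|\xi|^2)+\int_0^Tw_s(\eta_s^2\dd s+\nu_s^2\dd A_s).\]

\item Assumption IV\\
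$\varphi,\psi:\R^k\to[0,\infty]$ are convex, lower semicontinuous and vanish at $0$.

We put $\varphi_\eps(y)=\inf_v\{|v-y|^2/(2\eps)+\varphi(v)\}$, and likewise $\psi_\eps$. Recall that $0\le\varphi_\eps\le\varphi$, that $\nabla\varphi_\eps$ is monotone, Lipschitz and zero at $0$, and that $\nabla\varphi_\eps(y)\in\partial\varphi(y-\eps\nabla\varphi_\eps(y))$.

\item Assumption V\\
The compatibility conditions of \cite{MR,LC} hold: for all $\eps>0$ and all $(t,y,z,\Pi)$,
\[
\langle\nabla\varphi_\eps,\nabla\psi_\eps\rangle\ge0,\qquad
\langle\nabla\varphi_\eps,G\rangle\le\langle\nabla\psi_\eps,G\rangle^+,\qquad
\langle\nabla\psi_\eps,F\rangle\le\langle\nabla\varphi_\eps,F\rangle^+ .
\]

\item Assumption VI\\
Either (i) $\E\,\Xi^q<\infty$ for some $q>1$, or (ii) $\alpha<1$ and $\E\int_0^Tw_s\eta_s^p\dd s<\infty$ for some $p>2$.
\end{itemize}

Assumptions I--V are those of \cite[Theorem 9]{LC}, except that we allow $\alpha=1$ and a smaller $\mu$, and that we require $\E w_T<\infty$, which we use to integrate the law term against the weight.

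\head{Definition 1} A solution of \eqref{bsvi} is a quadruple $(Y,Z,U,V)\in(\mathcal S\cap\tH)\times\HH\times\HH\times\tH$ such that $U_t\in\partial\varphi(Y_t)$ holds $\dd\PP\dd t$-a.e., $V_t\in\partial\psi(Y_t)$ holds $\dd\PP\dd A_t$-a.e., and for all $t$
\begin{equation}\label{int}
Y_t=\xi+\int_t^T\!\big(F(s,Y_s,Z_s,\Law(Y_s,Z_s))-U_s\big)\dd s+\int_t^T\!\big(G(s,Y_s)-V_s\big)\dd A_s-\int_t^T\!Z_s\dd W_s .
\end{equation}

The integrability of $\varphi(Y)$ and $\psi(Y)$ required in \cite{LC} is automatic, since $\varphi(Y)\le\langle U,Y\rangle$ and $\psi(Y)\le\langle V,Y\rangle$. Uniqueness refers to $(Y,Z)$, which determines $\int(U\dd s+V\dd A)$. The two terms of this sum cannot be separated in general, for instance when $A_t=t$ and $\varphi=\psi$.

We call $F$ \emph{$z$-free} if it does not depend on $z$ and depends on $\Pi$ only through its first marginal. The main result is the following.

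\head{Theorem 2} Fix $k,d\ge1$ and a rate. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\sum_N1/(Nr_N^2)=\infty$;
\item for all data satisfying Assumptions I--VI, BSVI \eqref{bsvi} has at least one solution;
\item for all data satisfying Assumptions I--VI, BSVI \eqref{bsvi} has at most one solution.
\end{enumerate}
For $z$-free generators the same equivalence holds with $\sum_N1/(Nr_N)=\infty$ in (a).

\medskip
The necessity of (a) comes from scalar equations without $A$, $G$, $\varphi$ or $\psi$.

\head{Theorem 3} Let $k=1$, $\sigma\in\{1,2\}$ and $\sum_N1/(Nr_N^\sigma)<\infty$. Consider
\begin{equation}\label{scalar}
Y_t=\xi+\int_t^T\big(F_0(s,Y_s,Z_s)+\beta_s\E[Y_s]\big)\dd s-\int_t^TZ_s\dd W_s ,
\end{equation}
where $\xi$ has moments of all orders, $\beta$ is progressively measurable with $|\beta|\le1$, and $F_0$ is bounded, satisfies Assumption I, and does not depend on $z$ if $\sigma=1$.
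\begin{enumerate}[label=(\roman*)]
\item There are such data for which \eqref{scalar} has no solution.
\item There are such data, with $\beta=0$, for which \eqref{scalar} has two different solutions.
\end{enumerate}

Without Assumption VI the answer is different.

\head{Theorem 4} Fix a rate. If $r_N^2=O(\log N)$, then \eqref{bsvi} has a unique solution for all data satisfying Assumptions I--V. Otherwise, for every $k\ge3$ and $d\ge1$, there are data satisfying Assumptions I--V, with $L=0$, for which it has two different solutions.

\subsection{Existence and uniqueness}

Assumptions I--V are in force in the rest of this section. For $n\ge1$ let
\[
F_n(t,y,z,\Pi)=\one_{\{\eta_t\le n\}}\min\big\{1,\,\big(n+1-\max(|y|,|z|,\|\Pi\|)\big)^+\big\}\,F(t,y,z,\Pi).
\]
This generator is bounded and globally Lipschitz. It is $F$ times a factor in $[0,1]$, so it satisfies I(ii) and V. An \emph{$n$-approximation} is a quadruple in the spaces of Definition~1 that satisfies \eqref{int} with $F_n$ in place of $F$, and with $U=\nabla\varphi_{1/n}(Y)$, $V=\nabla\psi_{1/n}(Y)$.

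\head{Proposition 5} For every $n$ there is an $n$-approximation.

\pf We use \cite[Theorem 9]{MR} in the case without subdifferentials. It gives a unique solution $(Y,Z)\in(\mathcal S\cap\tH)\times\HH$ for Lipschitz coefficients $\hat F(t,y,z)$, $\hat G(t,y)$, provided that
\[\langle y-y',\hat G(t,y)-\hat G(t,y')\rangle\le K|y-y'|^2,\qquad \mu>2K+1,\]
and that $\hat F(\cdot,0,0)\in\HH$, $\hat G(\cdot,0)\in\tH$ and $\E[w_T|\xi|^2]<\infty$.

Given $(\bar Y,\bar Z)\in\HH\times\HH$, apply this to $\hat F=F_n(t,y,z,\Law(\bar Y_t,\bar Z_t))-\nabla\varphi_{1/n}(y)$ and $\hat G=G-\nabla\psi_{1/n}$. Let $\ell$ be the Lipschitz constant of $F_n$. For two inputs, write $\Delta$ for differences and $\bar\rho_t^2=\E[w_t(|\Delta\bar Y_t|^2+|\Delta\bar Z_t|^2)]$. The two input laws are within distance $\bar\rho_t$, and
\[2\ell\bar\rho_t\,\E[w_t|\Delta Y_t|]\le\tfrac14\bar\rho_t^2+4\ell^2\,\E[w_T]\,\E[w_t|\Delta Y_t|^2].\]
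It\^o's formula for $e^{\lambda t}w_t|\Delta Y_t|^2$, with $\lambda=\frac12+2\ell+2\ell^2+4\ell^2\E w_T$, therefore gives
\[
\frac12\,\E\int_0^Te^{\lambda t}w_t(|\Delta Y_t|^2+|\Delta Z_t|^2)\dd t\le\frac14\int_0^Te^{\lambda t}\bar\rho_t^2\dd t .
\]
The map $(\bar Y,\bar Z)\mapsto(Y,Z)$ is a contraction, and its fixed point is an $n$-approximation.\qed

\subsubsection{A priori estimates}

Constants $C$ may depend on the data and the rate, but not on $n$, $N$ or $t$.

\head{Proposition 6} Every solution and every $n$-approximation satisfies
\begin{equation}\label{apriori}
w_t|Y_t|^2\le C\,\E_t\Xi,\qquad \E\int_0^Tw_s\big(|Z_s|^2\dd s+|Y_s|^2\dd A_s\big)\le C .
\end{equation}
Every $n$-approximation also satisfies $\E\int_0^Tw_s(|U_s|^2\dd s+|V_s|^2\dd A_s)\le C$.

\pf Let $m_t=\|\Law(Y_t,Z_t)\|$. The generator is bounded by $\eta+L(2+|Y|+|Z|+m)$. Moreover $\langle Y,U\rangle\ge0$, $\langle Y,V\rangle\ge0$ and $2\langle Y,G\rangle\le(2K+1)|Y|^2+\nu^2$. For large $\lambda$, It\^o's formula yields
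\begin{multline*}
e^{\lambda t}w_t|Y_t|^2+\E_t\int_t^Te^{\lambda s}w_s\Big(\big(\tfrac\lambda2|Y_s|^2+\tfrac12|Z_s|^2\big)\dd s+(\mu-2K-1)|Y_s|^2\dd A_s\Big)\\
\le C_\lambda\E_t\Xi+2L\,\E_t\int_t^Te^{\lambda s}w_s|Y_s|m_s\dd s .
\end{multline*}
At $t=0$ the last term is absorbed by the left side if $\lambda$ is large, because
\[2Lm_s\E[w_s|Y_s|]\le\tfrac14\E[w_s(|Y_s|^2+|Z_s|^2)]+4L^2\,\E[w_T]\,\E[w_s|Y_s|^2].\]
This proves the second bound in \eqref{apriori}, and $\int_0^Tm_s^2\dd s\le C$. For general $t$ we use $2L|Y|m\le L^2|Y|^2+m^2$ and $\int_0^Tw_sm_s^2\dd s\le C\,\Xi$, which gives the first bound.

For an $n$-approximation let $\Phi=\varphi_{1/n}+\psi_{1/n}\geq0$. By convexity, $\Phi(Y_t)-\int_0^t\langle\nabla\Phi(Y),\dd Y\rangle$ is nondecreasing; this is the subdifferential inequality of \cite{PR}. Hence $w_T\Phi(\xi)\ge\int_0^Tw\langle U+V,\dd Y\rangle$. Assumption V gives
\[
\langle U+V,U-F_n\rangle\ge\tfrac12|U|^2-2|F_n|^2,\qquad \langle U+V,V-G\rangle\ge\tfrac12|V|^2-2|G|^2 .
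\]
The stochastic integral is a martingale, since $|U+V|\le2n|Y|$. Take expectations and use \eqref{apriori}.\qed

\medskip
A \emph{pair of order $n$} consists either of two approximations with indices at least $n$, or of two solutions of \eqref{bsvi}. A prime marks its second member, and $\Delta Y,\Delta Z,\Delta F$ denote differences, each generator being evaluated along its own process. Set
\begin{gather*}
u(t)=\E[w_t|\Delta Y_t|^2],\qquad v(t)=\E[w_t|\Delta Z_t|^2],\qquad \rho_t=\Wa(\Law(Y_t,Z_t),\Law(Y'_t,Z'_t)),\\
R_t=1+\eta_t+|Y_t|+|Y_t'|+|Z_t|+|Z_t'|+m_t+m_t' .
\end{gather*}
By Proposition 6, $u\le C$ and $\E\int_0^TwR^2\dd s\le C$. We have $|\Delta F|\le CR$ everywhere, and
\begin{equation}\label{good}
|\Delta F|\le r_{\lceil R\rceil}\big(|\Delta Y|+|\Delta Z|+\rho\big)\quad\text{on }\{R\le n\}.
\end{equation}
For approximations with indices $n_1,n_2\geq n$, monotonicity of $\partial\varphi$ gives
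\[\langle\Delta Y,U-U'\rangle\ge\langle U/n_1-U'/n_2,\,U-U'\rangle\ge-\tfrac2n|U||U'|,\]
and similarly for $V$. For two solutions the left side is nonnegative. In both cases
\begin{equation}\label{ito}
\dd|\Delta Y|^2\ge\big(|\Delta Z|^2-2|\Delta Y||\Delta F|\big)\dd t-2K|\Delta Y|^2\dd A-\dd P+2\langle\Delta Y,\Delta Z\dd W\rangle,
\end{equation}
where $P$ is continuous, nondecreasing and $\E\int_0^Tw\dd P\le C/n$.

In the next two propositions an arbitrary pair of order $n$ is given for each $n$, and limits are taken as $n\to\infty$.

\head{Proposition 7} Let Assumption VI hold and $\sum_N1/(Nr_N^\sigma)=\infty$, where either $\sigma=2$, or $\sigma=1$ and $F$ is $z$-free. Then $\sup_tu(t)\to0$.

\pf Step 1): There is $\kappa\in(0,1]$ such that for all $N$
\begin{equation}\label{tail}
\E\int_0^Tw|\Delta Y||\Delta F|\one_{\{R>N\}}\dd s\le CN^{-\kappa}.
\end{equation}
Indeed, $\E\int_0^Tw\one_{\{R>N\}}\dd s\le CN^{-2}$. By Cauchy--Schwarz and \eqref{apriori}, the left side of \eqref{tail} is at most
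\begin{equation}\label{ui}
C\Big(\E\int_0^T(\E_s\Xi)\one_{\{R_s>N\}}\dd s\Big)^{1/2}.
\end{equation}
Under VI(i), H\"older's inequality bounds this by $CN^{-(1-1/q)}$. Under VI(ii) we use instead $|\Delta F|\le2\eta+4LR^\alpha+L(m+m')$. The first two terms are handled by Cauchy--Schwarz and
\[\E\int_0^Tw(\eta^2+R^{2\alpha})\one_{\{R>N\}}\dd s\le C\big(N^{-2(1-2/p)}+N^{-2(1-\alpha)}\big).\]
The third contributes at most $LN^{-1}\int_0^T(m_s+m'_s)\,u(s)^{1/2}\,\E[w_sR_s^2]^{1/2}\dd s\le C/N$.

Step 2): Let $N\le n$. Since $\rho^2\le u+v$ and $\E[w|\Delta Y|]\le Cu^{1/2}$, \eqref{good} gives
\[2\,\E\big[w|\Delta Y||\Delta F|\one_{\{R\le N\}}\big]\le Cr_Nu^{1/2}(u+v)^{1/2}\le Cr_N^2u+v .\]
If $F$ is $z$-free, the left side is at most $Cr_Nu$. We multiply \eqref{ito} by $w$, integrate by parts, and use \eqref{tail} and Gronwall's lemma. For some constant $C_1$,
\begin{equation}\label{gron}
u(t)\le\big(u(t')+C_1N^{-\kappa}\big)\exp\big(C_1r_N^\sigma(t'-t)\big),\qquad t\le t',\quad N\le n .
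\end{equation}

Step 3): Let $h_i=\kappa\log2/(2C_1r_{2^i}^\sigma)$. By Cauchy's condensation test, $\sum_ih_i=\infty$. Given $i_0$, choose $i_1$ with $h_{i_0}+\dots+h_{i_1}\ge T$, and let $n\ge2^{i_1}$. Start from $u(T)=0$ and apply \eqref{gron} backwards, with $N=2^i$ on an interval of length $h_i$, for $i=i_1,i_1-1,\dots$, until time $0$ is reached. Each application multiplies by at most $2^{\kappa/2}$. Hence
\[
\sup_tu(t)\le C_1\sum_{i\ge i_0}2^{-\kappa i}\,2^{\kappa(i-i_0+1)/2}\le C2^{-\kappa i_0}.
\]
As $i_0$ is arbitrary, the claim follows.\qed

\head{Proposition 8} Let $r_N^2=O(\log N)$. Then $u(t)\to0$ for every $t$.

\pf Let $I=[t_0,t_1]$ have length $\tau$, and suppose that $u(t_1)\to0$. We show that $u\to0$ on $I$ if $\tau$ is below a constant independent of $I$. Since $u(T)=0$, this suffices.

Step 1): Put $\tilde w=e^{2KA}\le w$, $\ell_t=r_{\lceil R_t\rceil}$ and $\Lambda_t=\exp(5\int_{t_0}^t\ell^2\dd s)$. As $\ell^2\le C\log(eR^2)$, the process $\ell$ is bounded in every $L^p(\dd t\dd\PP)$, $p<\infty$, and Jensen's inequality gives
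\[\Lambda_{t_1}\le\Big(\frac e\tau\int_IR^2\dd s\Big)^{C\tau}.\]
So for any given $p$ we have $\E\Lambda_{t_1}^p\le2$ once $\tau$ is small. Since $\mu>2K$, the variable $\tilde w_T$ has a moment of order greater than one. Thus there is $q>1$ such that, for small $\tau$, $\E\Lambda_{t_1}^3\le2$ and $\E(\Lambda_{t_1}\tilde w_{t_1})^q\le C$. Let $M_t=(\E_t[\Lambda_{t_1}\tilde w_{t_1}])^{1/2}$. By H\"older's inequality,
\begin{equation}\label{Ml}
\E\int_IM^2\ell^2\dd s\le C\tau^{1/q}.
\end{equation}

Step 2): Let $D=\E\int_I\tilde w(|\Delta Y|^2+|\Delta Z|^2)\dd s$, so that $\int_I\rho^2\dd s\le D$. Define
\[
\mathcal E_t=\frac1n+\int_{t_0}^t\tilde w\big(\mathrm d P+2|\Delta Y||\Delta F|\one_{\{R>n\}}\dd s\big),\qquad
\Theta_t=\tilde w_t\Big(|\Delta Y_t|^2+\int_{t_0}^t\rho^2\dd s\Big)+\mathcal E_t .
\]
The bound \eqref{ui} does not use Assumption VI, and it shows that $\E\,\mathcal E_{t_1}\to0$. By \eqref{good} and \eqref{ito},
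\[
\dd\Theta\ge\big(\tfrac12\tilde w|\Delta Z|^2-5\ell^2\Theta\big)\dd t+2\tilde w\langle\Delta Y,\Delta Z\dd W\rangle,\qquad \dd\langle\Theta\rangle\le4\Theta\,\tilde w|\Delta Z|^2\dd t .
\]
It\^o's formula shows that $(\Lambda\Theta)^{3/4}$ is a local submartingale. Its supremum is integrable by H\"older's inequality, so it is a submartingale. Therefore, for $t\in I$,
\[
(\tilde w_t|\Delta Y_t|^2)^{3/4}\le D^{3/4}M_t^{3/2}+\E_t\big[\Lambda_{t_1}^{3/4}(\tilde w_{t_1}|\Delta Y_{t_1}|^2+\mathcal E_{t_1})^{3/4}\big].
\]
The last term tends to $0$ in $L^1$. Consequently $\zeta_t:=(\tilde w_t^{1/2}|\Delta Y_t|-D^{1/2}M_t)^+$ tends to $0$ in probability. Since $\zeta_t^2\le C\,\E_t\Xi$, we get $\E\int_I\zeta^2\dd s\to0$.

Step 3): From \eqref{ito},
\[
D\le u(t_1)+\E\,\mathcal E_{t_1}+\E\int_I\tilde w|\Delta Y|\,\big[\,|\Delta Y|+2|\Delta F|\one_{\{R\le n\}}\big]\dd s .
\]
Insert $\tilde w^{1/2}|\Delta Y|\le\zeta+D^{1/2}M$. In the term with $\zeta$, bound the bracket by $CR$. In the other term, bound it by $3\ell(|\Delta Y|+|\Delta Z|+\rho)$. Cauchy--Schwarz and \eqref{Ml} give $D\le o(1)+C\tau^{1/(2q)}D$. For small $\tau$ it follows that $D\to0$. Then $\Delta Y_t\to0$ in probability for each $t\in I$, and $u(t)\to0$ by \eqref{apriori} and dominated convergence.\qed

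\subsubsection{Proof of sufficiency in Theorems 2 and 4}

Assume the hypotheses of Proposition 7 or of Proposition 8. Two solutions form a pair of every order. So their components $Y$, and hence $Z$, coincide.

For existence, let $(Y^n,Z^n,U^n,V^n)$ be $n$-approximations. By \eqref{ito} and the Burkholder--Davis--Gundy inequality, a pair of order $n$ satisfies
\[
\|\Delta Y\|_{\mathcal S}^2+\|\Delta Y\|_{\tH}^2+\|\Delta Z\|_{\HH}^2\le C\Big(\int_0^Tu(t)\dd t\Big)^{1/2}+\frac Cn\longrightarrow0 .
\]
Thus $(Y^n,Z^n)$ converges to some $(Y,Z)$ in $(\mathcal S\cap\tH)\times\HH$. The processes $F_n(\cdot,Y^n,Z^n,\Law(Y^n,Z^n))$ converge in measure to $F(\cdot,Y,Z,\Law(Y,Z))$. They also converge in $\HH$, because their majorants from I(ii) do. By Proposition 6, along a subsequence $U^n\rightharpoonup U$ in $\HH$ and $V^n\rightharpoonup V$ in $\tH$. The map $V\mapsto\int_t^TV\dd A$ is bounded from $\tH$ to $L^2$, since $\int_0^Tw^{-1}\dd A\le1/\mu$. We can therefore pass to the limit and obtain \eqref{int}.

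Finally, let $y^*\in\partial\varphi(y)$ and let $B$ be a progressively measurable set. Then
\[\E\int_0^T\one_B\,w\,\langle U^n-y^*,\,Y^n-U^n/n-y\rangle\dd s\ge0 .\]
The second factor converges strongly in $\HH$, so $\langle U-y^*,Y-y\rangle\ge0$ a.e. Let $(y,y^*)$ run through a countable dense subset of the graph of $\partial\varphi$. Maximal monotonicity gives $U\in\partial\varphi(Y)$. The same argument in $\tH$ gives $V\in\partial\psi(Y)$.\qed

\section{BSVIs with rapidly growing Lipschitz constants}

In this section $A$, $G$, $\varphi$ and $\psi$ vanish, and the auxiliary notation of Section 2.2 is no longer in use. We set
\[\pi(x)=\max(-1,\min(x,1)),\qquad \chi(x)=\min(1,(x-1)^+),\]
and note that $|\pi(x)-x|\le x^2/4$. We use the standard theory of scalar Lipschitz BSDEs \cite{EPQ}: solutions are unique and depend continuously on the terminal value, and a supersolution with a larger terminal value lies above the solution. These facts may be applied on any event known at the initial time.

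\subsection{Two lemmas}

Let $k=1$ and $\sum_N1/(Nr_N^\sigma)<\infty$. Put $N_l=2^{2^l}$ and $\bar r_l=r_{N_l}$. Summing over the blocks $N_{l-1}<N\le N_l$ shows that $\sum_l2^l/\bar r_l^{\,\sigma}<\infty$. In particular $\bar r_l\ge2^{l/2}$ for large $l$. Choose $v_l\in[2^l,l2^l]$ with $v_l/2^l\to\infty$ and $\sum_lv_l/\bar r_l^{\,\sigma}<\infty$, and set
\[
\eps_l=4^{-l},\qquad h_l=l^{-2}+32v_l/\bar r_l^{\,\sigma},\qquad\text{so that}\quad\sum_lh_l<\infty .
\]

A \emph{step of level $l$} occupies an interval $[s,s+h_l]$. It consists of the generator
\[g_l(t,x,z)=\pi(a_l(t)x)+\pi(b_lz^1),\]
a success event $S_l$, and a bounded probability density $\mathsf K_l$ that vanishes off $S_l$. Here $z^1$ is the first coordinate of $z$. The definitions are as follows.
\begin{itemize}
\item If $\sigma=2$, then $a_l=(\log4)/h_l$ and $b_l=(8v_l/h_l)^{1/2}$. With $\Delta W=W^1_{s+h_l}-W^1_s$, we take $S_l=\{|\Delta W-b_lh_l|<b_lh_l/2\}$, and $\mathsf K_l$ proportional to $\one_{S_l}e^{b_l\Delta W}$.
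\item If $\sigma=1$, then $b_l=0$, and $a_l$ equals $2(v_l+\log4)/h_l$ on the first half of the interval and $0$ on the second. The event $S_l$ has probability $e^{-v_l}$ and is determined by the increments of $W$ on the second half, and $\mathsf K_l=e^{v_l}\one_{S_l}$.
\end{itemize}
In both cases $\PP(S_l)\le e^{-v_l}$, and $a_l,b_l\le\bar r_l/2$ for large $l$. We fix $l_*\ge2$ beyond which all our statements for large $l$ hold.

The \emph{ladder from $l$ to $l'$} runs the steps of levels $l,\dots,l'-1$ one after another. A step is \emph{active} if all earlier steps of the ladder succeeded. The generator is $g_i$ during an active step of level $i$, and $0$ otherwise. The ladder has success event $S=\bigcap_iS_i$ and density $\mathsf K=\prod_i\mathsf K_i$. Read backwards in time, it turns a very small value on a very rare event into a much larger value.

\head{Lemma 9} There are numbers $\varsigma_l\to0$ with the following property. Let a ladder from $l\ge l_*$ to any $l'>l$ occupy $[s,s']$. Let $\theta$ be $\F_{s'}$-measurable with $|\theta|\le M$, for a constant $M\le l$. Then the solution $x$ of the BSDE with the generator of the ladder and terminal value $\eps_{l'}\theta\one_S$ satisfies
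\[
|x_s|\le M\eps_l,\qquad\big|x_s/\eps_l-\E_s[\mathsf K\theta]\big|\le\varsigma_l .
\]

\pf It is enough to treat one step with an error that is summable in $l$. Indeed the bound $M$ is preserved from step to step, and the errors add up because each $\mathsf K_i$ is a probability density independent of the past.

If $\sigma=1$, then $x=\eps_{l+1}e^{-v_l}\E_{s+h_l/2}[\mathsf K_l\theta]$ at the midpoint. On the first half, the solution with the linear generator $a_lx$ is bounded by $M\eps_l$, and $a_ll\eps_l\le4l^42^{-l}\le1$ for large $l$. So it is also the solution for $g_l$, and $x_s=\eps_l\E_s[\mathsf K_l\theta]$.

Let $\sigma=2$ and $\eps(t)=\eps_le^{-a_l(t-s)}$. The functions $\pm M\eps(t)$ are a supersolution and a subsolution, so $|x_t|\le M\eps(t)$. Let $\PP^b$ be the Girsanov measure under which $W^1$ has drift $b_l$ during the step, and $W^b$ the corresponding Brownian motion. With $\vartheta_t=z_t/\eps(t)$,
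\[
\dd\big(x_t/\eps(t)\big)=-\iota_t\dd t+\vartheta_t\dd W^b_t,\qquad|\iota_t|\le\tfrac14\eps_l\big(a_l^2l^2+b_l^2|\vartheta_t|^2\big).
\]
Since $x$ and $g_l$ are bounded, $\int|\vartheta|^2\dd t$ has all moments under $\PP$, hence under $\PP^b$. Put $\mathcal I=\E^b_s\int|\iota_t|\dd t$. It\^o's formula gives $\E_s^b\int|\vartheta_t|^2\dd t\le l^2+2l\mathcal I$. We have $b_l^2\le8l^32^l$, so $l\eps_lb_l^2\le1$ for large $l$, and
\[\mathcal I\le\tfrac12\eps_ll^2(a_l^2h_l+b_l^2)\le Cl^52^{-l}.\]
Finally $\E^b_s[\theta\one_{S_l}]=\PP^b(S_l)\,\E_s[\mathsf K_l\theta]$ and $\PP^b(S_l^c)\le2e^{-v_l}$. The error of the step is thus at most $Cl^52^{-l}+2le^{-v_l}$.\qed

\medskip
The next lemma moves large Lipschitz constants to large values of $y$.

\head{Lemma 10} Let $f(t,x,z)$ and $\beta_t$ be progressively measurable and vanish for $t<T-1$, with $|f|\le2$, $|\beta|\le1$ and $\E\beta_t=0$. Let $H\ge l_*$ be an adapted, right-continuous, nondecreasing, integer-valued process. Suppose that $f(t,\cdot,\cdot)$ has Lipschitz constant $\bar r_{H_t}/2$ in each variable, and that $\PP(H_T>l)\le2le^{-v_l}$ for large $l$. Then there are $\xi$, with moments of all orders, and a bounded $F_0$ satisfying Assumption I, such that the solutions of \eqref{scalar} are in bijection with those of
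\begin{equation}\label{red}
x_t=\int_t^T\big(f(s,x_s,z_s)+\beta_s\E[x_s]\big)\dd s-\int_t^Tz_s\dd W_s .
\end{equation}
If $f$ does not depend on $z$, neither does $F_0$.

\pf Let $\xi=3N_{H_T}$. It has all moments because $v_l/2^l\to\infty$. Write $X_t=\E_t\xi=\E\xi+\int_0^t\zeta\dd W$, so that $X_t\ge3N_{H_t}$, and define
\[
F_0(t,y,z)=\chi(y/N_{H_t})\,f(t,y-X_t,z-\zeta_t)-\beta_t\E\xi .
\]
If $N\le N_{H_t}$, the first term vanishes on $\{|y|\le N\}$. If $N>N_{H_t}$, its Lipschitz constant is at most $\bar r_{H_t}/2+2/N_{H_t}\le r_N$. So Assumption I holds.

The substitution $(x,z)=(Y-X,Z-\zeta)$ turns \eqref{scalar} into \eqref{red} with $f$ multiplied by $\chi((X_t+x_t)/N_{H_t})$. With or without this factor, $\E\beta=0$ gives $|\E x_t|\le2$, and then $|x_t|\le4\le N_{H_t}$. So the factor equals $1$ along every solution of either equation.\qed

\subsection{Proof of Theorem 3}

\subsubsection{Non-uniqueness}

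Take $l\ge l_*$ with $\varsigma_l<1$ and $\sum_{i\ge l}h_i<\min(T,1)$. Let $f$ be the generator of the infinite ladder from $l$ in which the step of level $n$ starts at $s_n=T-\sum_{i\ge n}h_i$. Let $\beta=0$, and let $H_t$ be $l$ plus the number of successful active steps completed by time $t$. Lemma 10 applies, and $x=0$ solves \eqref{red}.

For $n>l$ let $x^n$ be the solution on $[0,s_n]$ with terminal value $\eps_n\one_{S_l\cap\dots\cap S_{n-1}}$. Lemma 9 with $M=1$, together with comparison, gives $0\le x^{n+1}\le x^n$ on $[0,s_n]$. Since $f$ is uniformly Lipschitz on each $[0,s_i]$, the limit $x$ solves the BSDE there, with $0\le x_{s_i}\le\eps_i$. Letting $i\to\infty$ gives $x_t=\E_t\int_t^Tf(s,x_s,z_s)\dd s$. As $f$ is bounded, $x$ is a solution of \eqref{red}. By Lemma 9, $x_{s_l}\ge\eps_l(1-\varsigma_l)>0$. This proves (ii).\qed

\subsubsection{Non-existence}

We first describe the idea. At times $t_j\uparrow T$, a solution will define rescaled values $\theta_j$ that lie essentially in $[-1,1]$. At stage $j$ the mean-field term measures the $L^1$-distance from $\theta_{j+1}$ to the $j$th element of a dense sequence. If the distance is below $1$, then $\theta_{j+1}$ is replaced by a fresh random sign on part of the sample space. Elsewhere it is passed on as a conditional expectation. If some part eventually escapes replacement, $\theta_j$ converges there, and the density of the sequence forces a complete replacement. If no part escapes, $\theta_j$ consists of fresh signs, all distances are close to $1$, and almost nothing is replaced.

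\smallskip
Step 1): \emph{Parameters.} For $j\ge1$ let
\[t_j=T-16^{-j}\min(T,1),\qquad\tau_j=T-t_{j+1},\qquad s_j=t_j+12\tau_j,\qquad\gamma_j=2^{-j}.\]
Then $t_{j+1}=s_j+3\tau_j$ and $T-s_j=4\tau_j$. Choose $l_*\le l_1<l_2<\cdots$ so large that, with $\bar\eps_j=\eps_{l_j}$ and $\lambda_j=\bar r_{l_j}/2$,
\begin{equation}\label{choice}
l_j\ge2^{j+2},\qquad\sum_{l\ge l_j}h_l\le\tau_j,\qquad\varsigma_{l_j}\le\gamma_j,\qquad\lambda_j\ge1,\qquad e^{-4\lambda_j\tau_j}\le\gamma_j\bar\eps_j .
\end{equation}
The last condition can be met because $\bar r_l\ge2^{l/2}$.

Let $\mathsf C_j$ be an event of probability $\gamma_j$ determined by the increments of $W$ on $[s_j,s_j+\tau_j]$. The \emph{main ladder} of stage $j$ goes from $l_j$ to $l_{j+1}$ and starts at time $s_j+\tau_j$. Denote its success event and density by $S^{(j)}$ and $\mathsf K^{(j)}$. Starting from $E_1=\Omega$ and $D_1=1$, set
\[
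E_{j+1}=E_j\cap\mathsf C_j^c\cap S^{(j)},\qquad D_{j+1}=D_j\,\frac{\one_{\mathsf C_j^c}\mathsf K^{(j)}}{1-\gamma_j},\qquad
\kappa_j=\frac{\gamma_j\bar\eps_{j+1}}{\|D_{j+1}\|_\infty},\qquad c_j=\frac{\kappa_j\tau_j}{4j}.
\]
Now choose $l_j'>l_j$ with
\begin{equation}\label{lprime}
l_j\,\eps_{l'_j}\le c_j\tau_j\gamma_j .
\end{equation}
The \emph{side ladder} of stage $j$ goes from $l_j$ to $l'_j$ and also starts at $s_j+\tau_j$. Let $B_j$ be the intersection of its success event with $E_j\cap\mathsf C_j$. Both ladders end before the interval $J_j=[s_j+2\tau_j,t_{j+1})$. So $D_{j+1}$ and the disjoint events $E_{j+1}$, $B_j$ are known throughout $J_j$.

Consider the product of the path spaces of the increments of $W$ on $[0,t_1],[t_1,t_2],\dots$. Let $\Q$ be the product measure on it whose restriction to the first $j$ factors has density $D_j$ with respect to the law of these increments. We regard $\F_{t_j}$-measurable variables as random variables under $\Q$. Note that $\Q(E_j)=1$.

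Up to null sets, $\F_{t_1}$ is generated by independent standard Gaussian variables $\Gamma_0,\Gamma_1,\dots$. Let $\Upsilon$ be a function of $\Gamma_0$ that is uniform on $(0,1)$, and let $e_j=\operatorname{sgn}\Gamma_j$. Let $\mathcal G_j$ be generated by $\Gamma_0,\dots,\Gamma_j$ and the increments on $[t_1,t_j]$. These $\sigma$-fields increase and generate the product $\sigma$-field up to $\Q$-null sets. By separability, we can choose $\mathcal G_j$-measurable $u_j$ with $|u_j|\le1$ such that
\begin{equation}\label{dense}
\text{every $[-1,1]$-valued random variable is the $L^1(\Q)$-limit of a subsequence of $(u_j)$.}
\end{equation}

Step 2): \emph{The equation.} The coefficients $f$ and $\beta$ are zero except as follows.
\begin{enumerate}[label=(\alph*)]
\item On $E_j$, for $t\in[t_j,s_j)$, we take $f=\pi\big(\lambda_j(\bar\eps_j\pi(x/\bar\eps_j)-x)\big)$.
\item On $E_j\cap\mathsf C_j^c$, we run the main ladder.
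\item On $E_j\cap\mathsf C_j$, we run the side ladder, with $\pi(a_lx)$ replaced by $e_j\pi(a_l(e_jx)^+)$.
\item For $t\in J_j$, with $\mathsf s_j=1$ on the first half of $J_j$ and $\mathsf s_j=-1$ on the second, we take
\[
f=\kappa_jD_{j+1}\big(1-|\pi(x/\bar\eps_{j+1})-u_j|\big)-c_je_j\Upsilon\one_{B_j},\qquad\beta_t=e_j\,\mathsf s_j(t)\one_{B_j}.
\]
\end{enumerate}
Then $|f|\le2$, and $|f|\le1$ on $J_j$. The sign $e_j$ is centred and independent of $(\Upsilon,B_j)$, so $\E\beta_t=0$.

Let $H$ start at $l_1$ and move to $l+1$ when an active step of level $l$ succeeds in a ladder that is being run. Then $H_{t_j}\ge l_j$ on $E_j$, and $f(t,\cdot,\cdot)$ has Lipschitz constant $\bar r_{H_t}/2$. A level $l\ge l_1$ occurs in one main ladder and in at most $l$ side ladders, so $\PP(H_T>l)\le2le^{-v_l}$. By Lemma 10 it suffices to show that \eqref{red} has no solution.

Suppose that $x$ is a solution, and let $m(t)=\E x_t$. Then $|m(t)|\le2(T-t)\le1$ for $t\ge t_1$. So the whole drift is bounded by $2$, and $|x_t|\le2(T-t)$. Put
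\[\theta_j=x_{t_j}/\bar\eps_j .\]
After time $t_j$ the coefficients vanish off $E_j$, so $\theta_j=0$ off $E_j$. With $m$ regarded as given, $x$ solves an ordinary Lipschitz BSDE on $[t_j,t_{j+1}]$.

\smallskip
Step 3): \emph{The interval $[t_j,s_j]$.} We have $|x_{s_j}|\le8\tau_j$. For a deterministic solution of the equation in (a), the distance $y$ to $[-\bar\eps_j,\bar\eps_j]$ decreases backwards in time at speed $\min(1,\lambda_jy)$. If it starts below $8\tau_j$, it is at most $1/\lambda_j$ after time $8\tau_j$, and at most $e^{-4\lambda_j\tau_j}$ after time $12\tau_j$. Comparison and \eqref{choice} give
\begin{equation}\label{bound}
|\theta_j|\le1+\gamma_j .
\end{equation}
The generator in (a) is nonpositive for $x\ge-\bar\eps_j$ and nonnegative for $x\le\bar\eps_j$. So if $\theta$ is $\F_{s_j}$-measurable, $|\theta|\le1$ and $c\ge0$, the processes $\bar\eps_j(\E_t\theta\pm c)$ are a supersolution and a subsolution. Hence, for either sign and on any $\F_{t_j}$-measurable subset of $E_j$,
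\begin{equation}\label{clip}
\pm(x_{s_j}/\bar\eps_j-\theta)\le c\quad\Longrightarrow\quad\pm(\theta_j-\E_{t_j}\theta)\le c .
\end{equation}

Step 4): \emph{The interval $J_j$.} Here $x=0$ off $E_{j+1}\cup B_j$. By the choice of $\kappa_j$,
\begin{equation}\label{read}
|x_t/\bar\eps_{j+1}-\E_t\theta_{j+1}|\le\gamma_j\quad\text{on }E_{j+1},\qquad t\in J_j .
\end{equation}
Since $D_{j+1}$ is $\F_t$-measurable, it follows that for every $\F_{t_j}$-measurable $u$ with $|u|\le1$,
\begin{equation}\label{read2}
\E^\Q|\pi(x_t/\bar\eps_{j+1})-u|\le\gamma_j+\E^\Q|\theta_{j+1}-u|,\qquad t\in J_j .
\end{equation}
Let
\[p(t)=1-\E^\Q|\pi(x_t/\bar\eps_{j+1})-u_j|\in[-1,1].\]
The terms of (d) that contain $e_j$ have mean zero, so $m'=-\kappa_jp$ on $J_j$. The primitive of $\mathsf s_j$ that vanishes at both ends of $J_j$ is nonnegative and has integral $\tau_j^2/4$. Integration by parts gives
\[\int_{J_j}\mathsf s_j(t)m(t)\dd t=\tfrac14\kappa_j\tau_j^2\,p_j,\]
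where $p_j$ is a weighted average of $p$ over $J_j$. Define the real number $\delta_j=jp_j$. At the left end of $J_j$ we obtain
\begin{equation}\label{top}
e_jx_{s_j+2\tau_j}=c_j\tau_j(\delta_j-\Upsilon)\quad\text{on }B_j .
\end{equation}

Step 5): \emph{The ladders.} We show that, $\Q$-almost surely,
\begin{align}
|\theta_j-\E^\Q_{t_j}\theta_{j+1}|&\le4\gamma_j&&\text{on }\{\Upsilon\ge\delta_j\},\label{keep}\\
|\theta_j-e_j|&\le\gamma_j&&\text{on }\{\Upsilon\le\delta_j-\gamma_j\}.\label{replace}
\end{align}
Write $s=s_j+\tau_j$. The process $x$ is a martingale on $[s_j,s]$, and also between the end of the ladder being run and the start of $J_j$. On $E_j\cap\mathsf C_j^c$, we apply Lemma 9 with $M=2$, using \eqref{bound} and \eqref{read}:
\begin{equation}\label{main}
|x_s|\le2\bar\eps_j,\qquad\big|x_s/\bar\eps_j-\E_s[\mathsf K^{(j)}\theta_{j+1}]\big|\le2\gamma_j .
\end{equation}
On $E_j\cap\mathsf C_j$, the process $e_jx$ solves the equation of the side ladder with $\pi(a_lx^+)$ in place of $\pi(a_lx)$. By \eqref{top} its terminal value is $c_j\tau_j(\delta_j-\Upsilon)\one_{B_j}$.

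Suppose first that $\Upsilon\ge\delta_j$. This terminal value is then nonpositive, and nonpositive constants solve the modified equation. So $|x_s|\le c_j\tau_j(j+1)\le\gamma_j\bar\eps_j$ on $E_j\cap\mathsf C_j$. Together with \eqref{main} this gives, on $E_j$,
\[
|x_{s_j}/\bar\eps_j-\theta|\le2\gamma_j,\qquad\text{where }\ \theta=\E_{s_j}\big[\one_{\mathsf C_j^c}\mathsf K^{(j)}\theta_{j+1}\big].
\]
Here $|\theta|\le(1-\gamma_j)(1+\gamma_{j+1})\le1$ and $\E_{t_j}\theta=(1-\gamma_j)\E^\Q_{t_j}\theta_{j+1}$. Now \eqref{clip} and \eqref{bound} give \eqref{keep}.

Suppose next that $\Upsilon\le\delta_j-\gamma_j$. By \eqref{lprime} the terminal value is at least $l_j\eps_{l_j'}\one_{B_j}$. The solution of the unmodified side ladder with the latter terminal value is nonnegative, so it also solves the modified equation. Comparison and Lemma 9 with $\theta=M=l_j$ give $e_jx_s\ge(l_j-1)\bar\eps_j$ on $E_j\cap\mathsf C_j$. With \eqref{main} and \eqref{choice} we find, on $E_j$,
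\[e_jx_{s_j}/\bar\eps_j\ge\gamma_j(l_j-1)-2\ge1 .\]
By \eqref{clip} with $\theta=e_j$ and $c=0$, we get $e_j\theta_j\ge1$. In view of \eqref{bound} this proves \eqref{replace}.

\smallskip
Step 6): \emph{The contradiction.} We work under $\Q$ and distinguish two cases.

Suppose that $\limsup_j\delta_j<1$. Choose $c\in(0,1)$ with $\delta_j\le c$ for all large $j$. By \eqref{bound} and \eqref{keep}, the sequence $\one_{\{\Upsilon>c\}}\theta_j$ is a bounded martingale plus the partial sums of a uniformly convergent series. It converges in $L^1(\Q)$ to some $u$ with $|u|\le1$, and $u=0$ on $\{\Upsilon\le c\}$. By \eqref{dense}, $u_j\to u$ along a subsequence. Along it,
\[\limsup\E^\Q|\theta_{j+1}-u_j|\le\Q(\Upsilon\le c)=c .\]
Applying \eqref{read2} to $u_j$ gives $\liminf p_j\ge1-c>0$ along the subsequence. So $\delta_j=jp_j$ is unbounded above, a contradiction.

Suppose that $\limsup_j\delta_j\ge1$, and fix $j$. Let $i(\Upsilon)$ be the first index $i>j$ with $\Upsilon<\delta_i$, and put $\hat e=e_{i(\Upsilon)}$. The event $\bigcup_{i>j}\{\delta_i-\gamma_i<\Upsilon<\delta_i\}$ has probability at most $\gamma_j$. Outside it, \eqref{replace} holds at the index $i(\Upsilon)$, and \eqref{keep} holds at all indices strictly between $j$ and $i(\Upsilon)$. Since $\Upsilon$ and $\hat e$ are $\F_{t_1}$-measurable, iterated conditioning gives $|\theta_{j+1}-\hat e|\le4\gamma_j$ there. With \eqref{bound},
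\[\E^\Q|\theta_{j+1}-\hat e|\le7\gamma_j .\]
For $i>j$ the sign $e_i$ is centred and independent of $(\Upsilon,u_j)$. Therefore
\[\E^\Q|\hat e-u_j|=\E^\Q[1-\hat e\,u_j]=1 .\]
Applying \eqref{read2} to $\hat e$, we obtain $|p|\le8\gamma_j$ on $J_j$. Thus $|\delta_j|\le8j2^{-j}$ for every $j$, which contradicts $\limsup_j\delta_j\ge1$.

Hence \eqref{red} has no solution, and Theorem 3(i) is proved.\qed

\medskip
The data of Theorem 3 satisfy Assumptions I--VI, with $\alpha=0$ and bounded $\eta$. For $k>1$ we add components with zero generator and zero terminal value. So each of (b) and (c) implies (a), and the proof of Theorem 2 is complete.

\subsection{Proof of necessity in Theorem 4}

Assume that $r_N^2/\log N$ is unbounded as $N\to\infty$. It suffices to take $k=3$. We identify $\R^3$ with $\mathbb C\times\R$ and write $y=(y_{\mathbb C},y_3)$, and similarly for $z$. Keep $t_j$ and $\tau_j$ as above. Choose integers $M_j\ge2$ such that
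\[
b_j:=r_{M_j}\ge2,\qquad M_je^{-b_j^2\tau_j/2}\le2^{-j-1}\tau_j\tau_{j+1},
\]
and disjoint events $O_j\in\F_{t_1}$ with $\PP(O_j)=4^{-j}M_j^{-2}$. Then $\xi_3=\sum_j2M_j\one_{O_j}$ is square integrable.

Define a continuous function $\varrho_j$ as follows. It equals $M_j\tau_j$ up to time $t_j$. On $I_j=[t_j,t_j+2\tau_j]$ it solves $\varrho'=-\min(M_j,b_j^2\varrho/2)$. On $I'_j=[t_j+2\tau_j,t_j+3\tau_j]$ it decreases linearly to $0$, and then it stays at $0$. At time $t_j+\tau_j$ it is at most $2M_j/b_j^2$, so $\varrho_j(t_j+2\tau_j)\le M_je^{-b_j^2\tau_j/2}$. Hence $|\varrho_j'|\le2^{-j-1}\tau_{j+1}$ on $I_j'$.

Let $\vartheta_j=2|\varrho_j'|/(b_j\varrho_j)\le b_j$ on $I_j$, and $\vartheta_j=0$ elsewhere. Put
\[
x_t=\sum_j\one_{O_j}\,\varrho_j(t)\exp\Big(\mathrm i\int_0^t\vartheta_j\dd W^1\Big)\quad\text{for }t\ge t_1,\qquad x_t=\E_tx_{t_1}\quad\text{for }t<t_1 .
\]
Then $x_T=0$ and $\dd x=-g\dd t+\zeta\dd W$, with $x\in\mathcal S$ and $\zeta\in\HH$. The drift $g$ vanishes before $t_1$ and off $\bigcup_jO_j$. On $O_j$,
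\[|g|=|\varrho_j'|+\tfrac12\vartheta_j^2\varrho_j\le2|\varrho'_j|\le2M_j .\]
On $O_j$, for $t\in I_j$, we have $2|\varrho_j'|=b_j|\zeta_t|$. For $t\in I_j'$ we have instead
\[|g_t|\le2^{-j-1}\tau_{j+1}=\|x_t\one_{O_{j+1}}\|_{L^2}.\]
So $|g_t|\le b_j|\zeta_t|+\|x_t\|_{L^2}$ on $O_j$, for almost every $t$. Define $F=0$ where $g_t=0$, and otherwise, on $O_j$,
\[
F(t,y,z,\Pi)=\Big(\chi(y_3/M_j)\,\frac{g_t}{|g_t|}\,\min\Big\{|g_t|,\ b_j|z_{\mathbb C}|+\Big(\int|y'_{\mathbb C}|^2\,\Pi(\mathrm d y',\mathrm d z')\Big)^{1/2}\Big\},\ 0\Big).
\]
On $O_j$ this generator vanishes for $|y|\le M_j$, and its Lipschitz constants in $y$, $z$ and $\Pi$ are at most $2$, $b_j$ and $1$. So I(i) holds. Assumption I(ii) holds with $L=0$ and $\eta_t=\xi_3\one_{\{t\ge t_1\}}$. For $\xi=(0,\xi_3)$, both $Y_t=(0,\E_t\xi_3)$ and $Y_t=(x_t,\E_t\xi_3)$ are solutions. This completes the proof of Theorem 4.\qed

\begin{thebibliography}{99}\small
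\bibitem{B1} K. Bahlali. Backward stochastic differential equations with locally Lipschitz coefficient. \emph{C. R. Acad. Sci. Paris S\'er. I}, 333:481--486, 2001.
\bibitem{B2} K. Bahlali. Existence and uniqueness of solutions for BSDEs with locally Lipschitz coefficient. \emph{Electron. Commun. Probab.}, 7:169--179, 2002.
\bibitem{BEH} K. Bahlali, E. H. Essaky, and M. Hassani. $p$-integrable solutions to multidimensional BSDEs and degenerate systems of PDEs with logarithmic nonlinearities. arXiv:1007.2388.
\bibitem{BEHP} K. Bahlali, E. H. Essaky, M. Hassani, and E. Pardoux. Existence, uniqueness and stability of backward stochastic differential equations with locally monotone coefficient. \emph{C. R. Math. Acad. Sci. Paris}, 335:757--762, 2002.
\bibitem{BM} B. Boufoussi and S. Mouchtabih. McKean--Vlasov BSDEs with locally monotone coefficient. \emph{Acta Math. Sin. (Engl. Ser.)}, 39, 2023.
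\bibitem{BDLP} R. Buckdahn, B. Djehiche, J. Li, and S. Peng. Mean-field backward stochastic differential equations: a limit approach. \emph{Ann. Probab.}, 37:1524--1565, 2009.
\bibitem{BLP} R. Buckdahn, J. Li, and S. Peng. Mean-field backward stochastic differential equations and related partial differential equations. \emph{Stochastic Process. Appl.}, 119:3133--3154, 2009.
\bibitem{EPQ} N. El Karoui, S. Peng, and M.-C. Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance}, 7:1--71, 1997.
\bibitem{Go} A. N. Godunov. Peano's theorem in Banach spaces. \emph{Funct. Anal. Appl.}, 9:53--55, 1975.
\bibitem{JZ} J. Jackson and G. \v{Z}itkovi\'c. Existence and uniqueness for non-Markovian triangular quadratic BSDEs. \emph{SIAM J. Control Optim.}, 60, 2022.
\bibitem{KRS} M. A. Khan, K. P. Rath, and Y. Sun. On the existence of pure strategy equilibria in games with a continuum of players. \emph{J. Econom. Theory}, 76:13--46, 1997.
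\bibitem{LS} J.-P. Lepeltier and J. San Mart\'in. Backward stochastic differential equations with continuous coefficient. \emph{Statist. Probab. Lett.}, 32:425--430, 1997.
\bibitem{LLZ} J. Li, H. Liang, and X. Zhang. General mean-field BSDEs with continuous coefficients. \emph{J. Math. Anal. Appl.}, 466:264--280, 2018.
\bibitem{LC} Q. Liu and Y. Chen. Well-posedness of McKean-Vlasov generalized multivalued BSDEs. arXiv:2510.10026.
\bibitem{MR} L. Maticiuc and A. R\u{a}\c{s}canu. A stochastic approach to a multivalued Dirichlet--Neumann problem. \emph{Stochastic Process. Appl.}, 120:777--800, 2010. Theorem numbering as in arXiv:0808.0817.
\bibitem{PP} E. Pardoux and S. Peng. Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.}, 14:55--61, 1990.
\bibitem{PR} E. Pardoux and A. R\u{a}\c{s}canu. Backward stochastic differential equations with subdifferential operator and related variational inequalities. \emph{Stochastic Process. Appl.}, 76:191--215, 1998.
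\bibitem{Sch} M. Scheutzow. Uniqueness and non-uniqueness of solutions of Vlasov--McKean equations. \emph{J. Austral. Math. Soc. Ser. A}, 43:246--256, 1987.
\bibitem{Ta} S. T\"acklind. Sur les classes quasianalytiques des solutions des \'equations aux d\'eriv\'ees partielles du type parabolique. \emph{Nova Acta Soc. Sci. Upsal. (4)}, 10, 1936.
\end{thebibliography}
\end{document}
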